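\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\data}{\boldsymbol{\Delta}}
\DeclareMathOperator*{\avg}{avg}

\title{A short proof of posterior consistency for\\ sparse Bayesian multidimensional scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Bayesian multidimensional scaling (sBMDS) infers the latent locations of $N$ objects from a subset of their noisy pairwise distances. Sheth, Smith and Holbrook state that, in one dimension, a posterior draw recovers every location to within $O(\ell_N^{-1/2+\alpha})$ when the retained rows have at least $\ell_N$ entries and overlap sufficiently. We give a short proof of posterior consistency at the rate $\sqrt{\log N/\ell_N}$, with all hyperparameters unknown. By Bayes' rule, a posterior draw satisfies the same empirical moment conditions as the truth, and two configurations that satisfy them must be close. Hoeffding's inequality is the only concentration bound used. The original statement is false without three qualifications, which concern a global reflection, very slowly growing $\ell_N$, and the overlap needed when the latent interval is symmetric. We give a counterexample for each. Outside these cases, we recover the original conclusion exactly and need no overlap assumption.
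\end{abstract}

\section{Introduction}

Bayesian multidimensional scaling (BMDS) treats observed dissimilarities as noisy distances between latent points \citep{oh}. Its likelihood has one term for each pair of objects, which is expensive for large data sets. \citet{ssh} therefore keep only some of the pairs, such as a few bands or landmark columns of the dissimilarity matrix. Their main theoretical result, Theorem~1 of that paper, says that the resulting posterior is uniformly consistent for one-dimensional locations.

Their argument splits each row of the data into parts. One part is used to learn the absolute value of a location, and the remaining entries of overlapping rows are used to learn signs. Both steps invoke the likelihood-ratio inequality of \citet{wong}, which requires a bracketing entropy bound, and the second also relies on a Gaussian calculation that is only sketched. Their lemmas concern posteriors given parts of the data with the hyperparameters held fixed, so the passage to the full marginal posterior takes further work. Later, \citet{ssh26} prove consistency in any fixed dimension by uniform concentration of the empirical risk. That theorem uses all pairs and a fixed noise level, and it states no rate. For point estimators with all pairs observed, \citet{giraud} and \citet{vish} obtain the uniform rate $\sqrt{\log N/N}$ in related models.

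Our proof needs no likelihood ratios, entropy bounds or sample splitting. When the truth is drawn from the prior, a posterior draw and the truth have the same joint law with the data. This fact is behind the consistency theorem of \citet{doob}, and in statistical physics it is called the Nishimori identity \citep{zk}. We pass from the prior to fixed hyperparameters by averaging over a small neighborhood, as in \citet{kleijn}. It then remains to compare two configurations that match the same few averages. We keep from \citet{ssh} the plan of using single rows first and pairs of rows for the signs. The compactness argument for a single row is of a kind familiar from mixture models \citep{chen}. The last step locates all objects from those already located, as do \citet{desilva} and \citet{giraud}.

Section~\ref{sec:methods} states the model and the theorem. The original statement cannot be proved in the generality in which it is printed, and Section~\ref{sec:results} shows why each of our three qualifications is needed. Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{app:A} contains the whole proof of the theorem. Appendix~\ref{app:B} verifies the counterexamples and is not used in that proof.

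\section{Methods}\label{sec:methods}

\subsection{Bayesian multidimensional scaling}

Write $N_A(\mu,\sigma^2)$ for a normal law conditioned to lie in $A$, and $[N]=\{1,\dots,N\}$. The hyperparameter $\theta=(I,\sigma^2,M)$ consists of an interval $I=[a,b]$, a noise variance and a truncation level. We regard it as the point $(a,b,\sigma^2,M)$ of $\RR^4$. Given $\theta$, the model is
\begin{equation}\label{eq:model}
x_1,\dots,x_N\stackrel{\text{i.i.d.}}{\sim}N_I(0,1),\qquad
\delta_{nn'}=\delta_{n'n}\sim N_{(0,M)}(|x_n-x_{n'}|,\sigma^2),
\end{equation}
with the $\delta_{nn'}$, $n<n'$, independent given $x=(x_1,\dots,x_N)$. For a sign $s$, put $\theta^s=(sI,\sigma^2,M)$. We call $(\theta^-,-x)$ the \emph{reflection} of $(\theta,x)$. Reflection preserves the model.

The data are generated at a fixed value $\theta_0=(I_0,\sigma_0^2,M_0)$. The prior $\pi$ on $\theta$ has compact support $\Theta\subset\{a<b,\ \sigma^2>0,\ M>0\}$. We require that it give mass to the neighborhoods of the truth, in the sense that for some $\kappa>0$,
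\begin{equation}\label{eq:prior}
\pi(|\theta-\theta_0|\le t)\ge t^{\kappa}\quad\text{for all small }t>0.
\end{equation}
\citet{ssh} take a density bounded above and below on $\Theta$ and leave the position of $\theta_0$ implicit. Such a prior satisfies \eqref{eq:prior} with $\kappa=5$ at every interior point of $\Theta$, and at every point if $\Theta$ is a box. A point mass at $\theta_0$ is also allowed.

\subsection{Sparse likelihoods}

A \emph{design} is a non-random family of sets $J_n\subset[N]\setminus\{n\}$, depending on $N$. The retained data are $\data=\{\delta_{nj}:n\in[N],\ j\in J_n\}$. The design with $B<N$ bands has $J_n=\{j\in[N]:0<|j-n|\le B\}$. The design with $L$ landmarks has $J_n=[N]\setminus\{n\}$ for $n\le L$ and $J_n=[L]$ otherwise.

Throughout, $(\tilde\theta,\tilde x)$ is a draw from the posterior of $(\theta,x)$ given $\data$, under the prior $\pi$ and model \eqref{eq:model}. In particular, $\tilde x$ is a draw from the marginal posterior of the locations. An event holds asymptotically almost surely (a.a.s.) if its probability tends to one as $N\to\infty$.

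\subsection{Posterior consistency}

\citet{ssh} assume the following, which we call condition (S). Each $J_n$ is partitioned into $K$ parts of size at least $\ell_N$, where $K$ is fixed and $\ell_N/\log^2N\to\infty$. Moreover, one obtains a connected graph on $[N]$ by joining $n$ and $n'$ whenever $J_n\cap J_{n'}$ keeps at least $\ell_N$ elements after the removal of some part of $J_n$ and some part of $J_{n'}$. For $0<\alpha<0.1$, their conclusion is that
\begin{equation}\label{eq:original}
\|\tilde x-x\|_\infty<C\,\ell_N^{-1/2+\alpha}\quad\text{a.a.s., for some constant }C.
\end{equation}

Our first assumption is weaker than (S).

\begin{assumption}\label{as:degree}
Every $n\in[N]$ has $|J_n|\ge\ell_N$, and $\ell_N/\log N\to\infty$.
\end{assumption}

Say that $n\ne n'$ are \emph{linked} if $|J_n\cap J_{n'}|\ge\ell_N$. Our second assumption is used only when $I_0=-I_0$, a case in which \eqref{eq:original} fails for every design (Proposition~\ref{prop:sign}).

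\begin{assumption}\label{as:link}
There is $\beta\in(0,1)$ such that, if each object is deleted independently with probability $\beta$, the graph of links on the remaining objects is a.a.s.\ connected.
\end{assumption}

\begin{remark}\label{rem:L}
Assumption~\ref{as:link} holds for $L\ge\ell_N+2$ landmarks, since all pairs are then linked.
\end{remark}

\begin{remark}\label{rem:B}
It also holds for $B\ge\ell_N+1$ bands when $\ell_N/\log N\to\infty$. Two objects with $|n-n'|\le B$ lie in a common window of $B+1$ consecutive indices, so they are linked. The remaining graph is therefore connected unless $B$ consecutive objects are deleted, which has probability at most $N\beta^B\to0$.
\end{remark}

\begin{thm}\label{thm:main}
Let \eqref{eq:prior} and Assumption~\ref{as:degree} hold. If $I_0=-I_0$, let Assumption~\ref{as:link} hold as well. Put $r_N=\sqrt{\log N/\ell_N}$. Then there is a constant $C$ such that, a.a.s., for some sign $s$,
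\begin{equation}\label{eq:main}
\|s\tilde x-x\|_\infty+|\tilde\theta^s-\theta_0|<Cr_N .
\end{equation}
If $\theta_0^-\notin\Theta$, then \eqref{eq:main} holds a.a.s.\ with $s=+1$.
\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{app:A}.
\end{proof}

\begin{cor}\label{cor}
Assume \eqref{eq:prior}, (S) and $\log N=O(\ell_N^{2\alpha})$. If $\theta_0^-\notin\Theta$, then \eqref{eq:original} holds as stated. It holds up to one global sign whenever $I_0\ne-I_0$, and for every $I_0$ under the banded and landmark designs.
\end{cor}

\begin{proof}
Here $r_N=O(\ell_N^{-1/2+\alpha})$. The graph in (S) has no edges if $K=1$, so (S) forces $|J_n|\ge2\ell_N$. Hence Assumption~\ref{as:degree} holds and Remarks~\ref{rem:L} and~\ref{rem:B} apply.
\end{proof}

The growth condition holds for every $\alpha>0$ once $\ell_N$ is at least a positive power of $N$. This includes the choice $\ell_N=\lceil\sqrt N/2\rceil$ made by \citet{ssh} for both designs.

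\section{Results on sharpness}\label{sec:results}

Corollary~\ref{cor} qualifies the original statement in three ways. The following results, proved in Appendix~\ref{app:B}, show that none of the qualifications can simply be dropped.

\subsection{Reflection}

Distances carry no information about orientation, so the sign can only come from the prior.

\begin{prop}\label{prop:sign}
Suppose that either (i) $I_0=-I_0$, or (ii) the hypotheses of Theorem~\ref{thm:main} hold, $\pi$ has a density bounded away from $0$ and $\infty$ on $\Theta$, and $\theta_0^-$ is interior to $\Theta$. Then $\limsup_N\PP(\|\tilde x-x\|_\infty<t_N)<1$ for every sequence $t_N\to0$.
\end{prop}

\subsection{Accuracy}

The rate $r_N$ cannot be improved in general.

\begin{prop}\label{prop:rate}
Let $\ell_N$ be integers with $\ell_N/\log^2N\to\infty$ and $\ell_N\le N/8$. The design with $L=4\ell_N$ landmarks satisfies (S), and there is $\gamma>0$ such that $\PP(\min_s\|s\tilde x-x\|_\infty<\gamma r_N)\to0$.
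\end{prop}

For this design, \eqref{eq:original} thus fails even up to sign whenever $\ell_N^{2\alpha}=o(\log N)$. An example is $\ell_N=\lceil\log^3N\rceil$ with any $\alpha<0.1$. The original argument passes over this range by using $\ell_N^{2\alpha}\ge N^\alpha/2$, which (S) does not imply.

\subsection{Connectivity}

When $I_0$ is symmetric, an object near the origin cannot pass an orientation from one group of objects to another. Plain connectivity is then too weak.

\begin{prop}\label{prop:link}
Let $I_0=-I_0$ and $\ell_N=\lceil\sqrt N/2\rceil$. There is a design satisfying (S) for which $\limsup_N\PP(\min_s\|s\tilde x-x\|_\infty<t_N)\le1/2$ for every sequence $t_N\to0$.
\end{prop}

\section{Discussion}\label{sec:discussion}

The posterior enters our proof only through the identity \eqref{eq:bayes}, so the dependence among the coordinates of a draw never has to be analyzed. The proof also shows that overlap between rows is needed only when the latent interval is symmetric.

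Several questions remain. The constant $C$ comes from compactness and is not explicit. Assumption~\ref{as:link} is sufficient in the symmetric case, but we do not claim that it is necessary. For asymmetric $I_0$ with $\theta_0^-$ on the boundary of $\Theta$, we do not decide whether the sign can be omitted. Finally, like the original theorem, ours concerns a correctly specified one-dimensional model.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:A}

We take $N$ large. Constants in $O(\cdot)$ are non-random and do not depend on $N$ or on the objects. All hyperparameters lie in $\Theta$ or its reflection, so all locations lie in one bounded interval.

Let $I_0=[a_0,b_0]$ have midpoint $c_0$. For $0<\eta<(b_0-a_0)/4$, put
\[
A_1=[a_0+\eta,\,c_0-\eta],\qquad A_2=[c_0+\eta,\,b_0-\eta],\qquad A=A_1\cup A_2 .
\]
Call $n$ an \emph{anchor} if $x_n\in A$. As $\eta$ varies, $\PP(x_n\notin A)$ takes every value in $(0,1)$. We fix $\eta$ so that it equals $\beta$, taking $\beta=1/2$ if $I_0\ne-I_0$. Anchors then exist a.a.s. Let $w_i(u)=\operatorname{dist}(u,\RR\setminus A_i)$ be the tent function on $A_i$.

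Let $m_k(z)$ be the $k$th moment of $N_{(0,M)}(z,\sigma^2)$. It is smooth in $(z,\sigma^2,M)$, and $m_1'(z)>0$ because $\sigma^2m_1'(z)$ is the variance of that law. With $X\sim N_I(0,1)$ and $w\in\{1,w_1,w_2\}$, define
\[
F_{w,k}(\theta,u)=\EE\big[w(X)\,m_k(|u-X|)\big],\qquad
H(\theta,u,v)=\EE\big[m_1(|u-X|)\,m_1(|v-X|)\big].
\]
These functions are Lipschitz on compact sets, being integrals over $[a,b]$ of locally Lipschitz functions.

\subsection{Moment Conditions for Posterior Draws}

Fix $k_0\ge1$, to be chosen in Lemma~\ref{lem:row}, and $\Lambda>0$. Write $\avg$ for an arithmetic mean. Say that $(\theta,y)$ \emph{fits} the data if
\begin{align}
\Big|\avg_{j\in J_n}w(y_j)\,\delta_{nj}^k-F_{w,k}(\theta,y_n)\Big|&\le\Lambda r_N,\label{eq:fit1}\\
\Big|\avg_{j\in J_n\cap J_{n'}}\delta_{nj}\delta_{n'j}-H(\theta,y_n,y_{n'})\Big|&\le\Lambda r_N\label{eq:fit2}
\end{align}
for all $n$, all $n'$ linked to $n$, all $w\in\{1,w_1,w_2\}$ and all $0\le k\le k_0$.

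\begin{lemma}\label{lem:fit}
If $\Lambda$ is large enough, then a.a.s.\ $(\theta_0,x)$, $(\tilde\theta,\tilde x)$ and $(\tilde\theta^-,-\tilde x)$ all fit the data.
\end{lemma}

\begin{proof}
Let $\PP_\theta$ be the law of $(x,\data,\tilde\theta,\tilde x)$ when the data are generated at $\theta$. Let $\mathcal E$ be the set of triples $(\theta,y,\data)$ for which $(\theta,y)$ or its reflection does not fit.

Under $\PP_\theta$, take $y=x$ and condition on $x_n$ in \eqref{eq:fit1}, or on $(x_n,x_{n'})$ in \eqref{eq:fit2}. The average then has at least $\ell_N$ i.i.d.\ terms, which lie in a fixed interval $[0,R]$ and have the displayed mean. By the inequality of \citet{hoeffding}, each of the $O(N^2)$ conditions fails with probability at most $2\exp(-2\ell_N\Lambda^2r_N^2/R^2)=2N^{-2\Lambda^2/R^2}$. The same holds for the reflection, since $(-x,\data)$ follows the model at $\theta^-$. For large $\Lambda$, therefore, $\PP_\theta((\theta,x,\data)\in\mathcal E)\le N^{-3\kappa-1}$ for all $\theta\in\Theta$. In particular $(\theta_0,x)$ fits a.a.s.

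If $\theta\sim\pi$, then $(\tilde\theta,\tilde x,\data)$ has the same law as $(\theta,x,\data)$, by the definition of the posterior. Hence
\begin{equation}\label{eq:bayes}
\int\PP_\theta\big((\tilde\theta,\tilde x,\data)\in\mathcal E\big)\,\pi(d\theta)
=\int\PP_\theta\big((\theta,x,\data)\in\mathcal E\big)\,\pi(d\theta)\le N^{-3\kappa-1}.
\end{equation}
Moving from $\theta_0$ to $\theta$ changes each law in \eqref{eq:model} by $O(|\theta-\theta_0|)$ in total variation, because both its endpoints and its bounded density change by that order. There are at most $N^2$ such laws, and the rule for drawing $(\tilde\theta,\tilde x)$ from $\data$ does not change. So $\PP_\theta$ is within $O(1/N)$ of $\PP_{\theta_0}$ in total variation when $|\theta-\theta_0|\le N^{-3}$. By \eqref{eq:prior}, this ball has prior mass at least $N^{-3\kappa}$. Restricting the first integral in \eqref{eq:bayes} to it gives $\PP_{\theta_0}((\tilde\theta,\tilde x,\data)\in\mathcal E)=O(1/N)$.
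\end{proof}

\subsection{Consistent Estimates up to Reflection}

The moments $\mu_k=F_{1,k}$ of an anchor's row determine its location and the hyperparameters, up to reflection.

\begin{lemma}\label{lem:row}
There are $k_0\ge1$ and $C_1$ such that, for all $u\in A$, $\theta=(I,\sigma^2,M)\in\Theta$ and $v\in I$,
\[
\min_{s=\pm1}\big|(\theta^s,sv)-(\theta_0,u)\big|\le C_1\max_{k\le k_0}\big|\mu_k(\theta,v)-\mu_k(\theta_0,u)\big|.
\]
\end{lemma}

\begin{proof}
Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. For $\xi=(\theta,u)$ with $u\in I$, put $p=u-a$ and $q=b-u$. Reflection swaps $p$ and $q$ and preserves $\mu_k$. The distance $|u-X|$ has density
\[
\rho(z)=\frac{\phi(u-z)\mathbf 1_{(0,p)}(z)+\phi(u+z)\mathbf 1_{(0,q)}(z)}{\int_I\phi},
\]
and
\[
\mu_k(\xi)=\int_0^Mt^kf(t)\,dt,\qquad f=\phi_\sigma*\nu,\qquad \nu(z)=\frac{\rho(z)}{\int_0^M\phi_\sigma(t-z)\,dt}.
\]
The function $f$ is positive and real analytic, and $\mu_k$ is smooth where $p,q>0$.

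Suppose the lemma fails with $k_0=C_1=i$ for every $i$. This gives points $\xi_i=(\theta_0,u_i)$, $u_i\in A$, and $\bar\xi_i\ne\xi_i$ such that
\begin{equation}\label{eq:contra}
\mu_k(\bar\xi_i)-\mu_k(\xi_i)=o(|\bar\xi_i-\xi_i|)\quad\text{for every }k\ge0,
\end{equation}
and the same is true of the reflections of the $\bar\xi_i$. Along a subsequence, $\xi_i\to\xi$ and $\bar\xi_i\to\bar\xi$. At $\xi$, the numbers $p$ and $q$ are positive and distinct, by the choice of $A$. Thus $\rho$ has exactly two jumps in $(0,\infty)$, at $p$ and $q$, and between them
\begin{equation}\label{eq:slope}
\log\rho(z)=\operatorname{sign}(p-q)\,uz-z^2/2+\text{a term free of }z .
\end{equation}

\emph{The limits agree.} We mark quantities at $\bar\xi$ with a bar. Moments determine a compactly supported signed measure, so \eqref{eq:contra} gives $\bar M=M$ and $\bar f=f$ on $(0,M)$, hence on $\RR$. If $\bar\sigma\ne\sigma$, Fourier transforms show that one of $\nu,\bar\nu$ is a Gaussian convolution of the other, and so is not compactly supported. Thus $\bar\sigma=\sigma$, and then $\bar\nu=\nu$ and $\bar\rho=\rho$. The jumps give $\{\bar p,\bar q\}=\{p,q\}$. After reflecting all the $\bar\xi_i$ if necessary, $(\bar p,\bar q)=(p,q)$. Now \eqref{eq:slope} gives $\bar u=u$, so $\bar\xi=\xi$.

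\emph{The limiting direction vanishes.} Along a further subsequence, $(\bar\xi_i-\xi_i)/|\bar\xi_i-\xi_i|$ tends to a unit vector $e$. Let a dot denote the derivative at $\xi$ in the direction $e$. By \eqref{eq:contra},
\[
0=\dot\mu_k=\dot Mf(M)M^k+\int_0^Mt^k\dot f(t)\,dt\quad\text{for every }k\ge0.
\]
These are the moments of an atom at $M$ plus a density, so $\dot M=0$ and $\dot f=0$ on $(0,M)$. We have $\dot f=\phi_\sigma*\dot\nu+\sigma\dot\sigma\,\phi_\sigma''*\nu$, where the signed measure $\dot\nu$ consists of a bounded, compactly supported density and atoms at $p$ and $q$. So $\dot f$ is analytic and vanishes on $\RR$. Taking Fourier transforms,
\[
\widehat{\dot\nu}(\omega)=\sigma\dot\sigma\,\omega^2\,\widehat\nu(\omega).
\]
The left side is bounded. If $\dot\sigma\ne0$, then $\widehat\nu$ is integrable, which is impossible because $\nu$ has jumps. Hence $\dot\sigma=0$, and then $\dot\nu=0$ and $\dot\rho=0$. The atoms of $\dot\rho$ are positive multiples of $\dot p$ and $\dot q$, so $\dot p=\dot q=0$. Finally \eqref{eq:slope} gives $\dot u=0$. Thus $e=0$, a contradiction.
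\end{proof}

From now on we work on the event of Lemma~\ref{lem:fit}. For $w=1$, the average in \eqref{eq:fit1} depends only on the data, so $|\mu_k(\tilde\theta,\tilde x_n)-\mu_k(\theta_0,x_n)|\le2\Lambda r_N$ for $k\le k_0$. By Lemma~\ref{lem:row}, each anchor $n$ has a sign $s_n$ with
\begin{equation}\label{eq:anchor}
|\tilde\theta^{s_n}-\theta_0|+|s_n\tilde x_n-x_n|=O(r_N).
\end{equation}

\subsection{Consistent Estimates of Signs}

We show that a.a.s.\ all the $s_n$ are equal. If both signs occur, \eqref{eq:anchor} gives $|\theta_0^--\theta_0|=O(r_N)$. For large $N$ this forces $I_0=-I_0$, so only that case remains.

In that case $\tilde\theta=\theta_0+O(r_N)$, and $X$ is symmetric under $\theta_0$. Suppose that linked anchors $n,n'$ have opposite signs, and put $u=x_n$ and $v=x_{n'}$. Applying \eqref{eq:fit2} to the truth and to the draw, and then using \eqref{eq:anchor}, gives $H(\theta_0,u,v)-H(\theta_0,u,-v)=O(r_N)$. On the other hand, with $g_u(X)=m_1(|u+X|)-m_1(|u-X|)$, symmetry gives
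\[
H(\theta_0,u,v)-H(\theta_0,u,-v)=\tfrac12\,\EE[g_u(X)g_v(X)].
\]
Since $m_1$ is strictly increasing, $g_u(X)$ has the sign of $uX$, so the integrand almost surely has the sign of $uv\ne0$. The right side is thus continuous and nonzero on the compact set $A\times A$, and hence bounded away from zero. For large $N$ this is a contradiction, so linked anchors have the same sign. By Assumption~\ref{as:link} and the choice of $\eta$, the links a.a.s.\ connect all the anchors.

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s$ be the common sign and $y=s\tilde x$. Both $(\theta_0,x)$ and $(\tilde\theta^s,y)$ fit the data. By \eqref{eq:anchor}, $\tilde\theta^s=\theta_0+O(r_N)$, and $y_j=x_j+O(r_N)$ for every anchor $j$.

Fix any $n\in[N]$. Take $w=w_1$ if $(x_n+y_n)/2\ge c_0$, and $w=w_2$ otherwise. For every $j$ we have $w(y_j)-w(x_j)\ge-O(r_N)$, because either $j$ is an anchor or $w(x_j)=0$. These differences have average $O(r_N)$ over $J_n$, by \eqref{eq:fit1} with $k=0$, since $F_{w,0}$ depends only on $\theta$. Therefore
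\[
\avg_{j\in J_n}|w(y_j)-w(x_j)|=O(r_N).
\]
The $\delta_{nj}$ are bounded, so \eqref{eq:fit1} with $k=1$ now gives $F_{w,1}(\theta_0,y_n)-F_{w,1}(\theta_0,x_n)=O(r_N)$. That is, under $\theta_0$,
\[
\EE\big[w(X)\,\{m_1(|y_n-X|)-m_1(|x_n-X|)\}\big]=O(r_N).
\]
The support of $w$ lies on one side of $(x_n+y_n)/2$, at distance at least $\eta$. On that support, $|y_n-X|-|x_n-X|$ has constant sign and absolute value at least $\min(|y_n-x_n|,2\eta)$. Since $\EE\,w(X)>0$ and $m_1'$ has a positive lower bound on bounded sets, it follows that $\min(|y_n-x_n|,2\eta)=O(r_N)$. As $r_N\to0$, we obtain $|y_n-x_n|=O(r_N)$ uniformly in $n$, which proves \eqref{eq:main}.

Finally, $s=-1$ puts $\theta_0^-$ within $O(r_N)$ of the compact set $\Theta$. For large $N$ this is impossible if $\theta_0^-\notin\Theta$.
\end{proof}

\section{Proofs of Propositions \ref{prop:sign}--\ref{prop:link}}\label{app:B}

We use two facts. First, $\tilde x$ is independent of $x$ given $\data$. Second, the laws $N_{(0,M_0)}(z,\sigma_0^2)$ form an exponential family with natural parameter $z/\sigma_0^2$ and variance at most $M_0^2$. Taylor's formula for the log-normalizer therefore bounds the Kullback--Leibler divergence:
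\begin{equation}\label{eq:KL}
\mathrm{KL}\big(N_{(0,M_0)}(z,\sigma_0^2),\,N_{(0,M_0)}(z',\sigma_0^2)\big)\le C_0(z-z')^2,\qquad C_0=M_0^2/\sigma_0^4 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
(i) The pairs $(x,\tilde x)$ and $(-x,\tilde x)$ have the same law. So the events $\|\tilde x-x\|_\infty<t_N$ and $\|\tilde x+x\|_\infty<t_N$ are equally likely. Together they imply $|x_1|<t_N$, so each has probability at most $1/2+o(1)$.

(ii) Let $U=\{(\theta,y):\|y-x\|_\infty+|\theta-\theta_0|<Cr_N\}$, and let $U^-$ be its reflection. The posterior density is the prior density of $\theta$ times a reflection-invariant function. For large $N$, the posterior mass of $U^-$ is thus at least a fixed positive multiple of that of $U$. By Theorem~\ref{thm:main} the draw lies in $U\cup U^-$ a.a.s., so it lies in $U^-$ with probability bounded away from zero. On that event $|\tilde x_1-x_1|\ge2|x_1|-Cr_N$, and the right side exceeds $t_N$ a.a.s.
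\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
For (S), split $J_n$ into $[2\ell_N]\setminus\{n\}$ and the rest. After the first parts are removed, any two objects still share at least $2\ell_N-2\ge\ell_N$ indices.

Put $t=\gamma r_N$, fix $s$, and condition on the landmark locations. The pairs consisting of $x_n$ and its row, $n>L$, are then i.i.d.\ and independent of the other data. Given all the data, these $x_n$ remain independent, each with a law depending only on its own row. Hence the probability that $\|s\tilde x-x\|_\infty<t$ is at most $(1-\varepsilon)^{N-L}$, where $\varepsilon$ is the infimum of $\PP(|\hat x-x_N|\ge t)$ over estimators $\hat x$ based on row $N$.

For such an estimator, let $\varepsilon(u)$ be its error probability given $x_N=u$. The inequality of \citet{bh} states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for any laws $P,Q$ and event $E$. With \eqref{eq:KL} and $\gamma^2=1/(32C_0)$, it gives
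\[
\varepsilon(u)+\varepsilon(u+2t)\ge\tfrac12e^{-4C_0Lt^2}=\tfrac12N^{-1/2}.
\]
Integrate over $u\in[a_0,b_0-2t]$. The density of $x_N$ is bounded below on $I_0$, so $\varepsilon\ge cN^{-1/2}$, with $c>0$ independent of the landmark locations. Since $N-L\ge N/2$, we get $(1-\varepsilon)^{N-L}\to0$ uniformly. Summing over the two signs finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
Cover $[N]$ by a chain of intervals, each with between $4\ell_N$ and $8\ell_N$ objects, such that successive intervals share exactly one object, called a \emph{hinge}. Retain all pairs within each interval. Split each $J_n$ into any $\ell_N$ of its indices and the rest. After the first parts are removed, two objects in the same interval still share at least $2\ell_N-2\ge\ell_N$ indices. So (S) holds.

The number of hinges is of order $\sqrt N$. The hinge $h$ with the smallest $|x_h|$ therefore has $|x_h|=O_{\PP}(N^{-1/2})$. Let $Tx$ be obtained from $x$ by negating every coordinate with index greater than $h$. Since $h$ depends only on absolute values and $I_0=-I_0$, the map $T$ is an involution that preserves the law of $x$.

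The only retained distances that $T$ changes are those from $h$ to the following interval. There are at most $8\ell_N$ of them, and each changes by at most $2|x_h|$. By \eqref{eq:KL}, the laws of the data at $x$ and at $Tx$ have divergence at most $32C_0\ell_Nx_h^2$, which tends to zero in probability. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and bounded convergence show that the laws of $(x,\tilde x)$ and $(Tx,\tilde x)$ differ by $o(1)$ in total variation.

Hence the events $\min_s\|s\tilde x-x\|_\infty<t_N$ and $\min_s\|s\tilde x-Tx\|_\infty<t_N$ have the same probability up to $o(1)$. Since $\|x-Tx\|_\infty\ge2|x_N|$ and $\|x+Tx\|_\infty\ge2|x_1|$, they can both occur only if $\min(|x_1|,|x_N|)<t_N$. So each has probability at most $1/2+o(1)$.
\end{proof}

\end{document}
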